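# Optimal Bursts and Whittle Indices for Computation and Communication Co-Design with Exact Waiting Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agents that finish processing a sample every $\tau$ slots and need $r$ uninterrupted slots of a reliable shared channel to deliver one. Pricing the channel decouples the agents. Tripathi, Ballotta, Carlone and Modiano proved that an Age of Information (AoI) threshold solves the decoupled problem, assuming that all updates wait equally long in the buffer. We remove this assumption and solve the decoupled problem for all $\tau$ and $r$, all nonnegative nondecreasing AoI costs, and all nonnegative prices. Unless it is optimal never to transmit, an optimal schedule repeats a burst of back-to-back transmissions from an explicit list, and no entry of the list can be omitted. We determine exactly the pairs $(\tau,r)$ for which thresholds are optimal for every cost and price. When $r>\tau$ and $\rho=r\bmod\tau>0$, the best threshold loses a factor $\Theta(\tau/\rho)$ in the worst case. We also prove indexability and characterize the Whittle index of every state. For unbounded costs, the index has a closed form in all but finitely many states. We do not claim that the resulting multi-agent policy is optimal.

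**Index Terms:** wireless networks; Age of Information; periodic sampling; restless bandits; Whittle index.

## I. Introduction

A robot that reports to a base station often runs two loops. One turns raw measurements into an update at a fixed rate. The other sends the latest update when the channel is granted. The loops need not be synchronized, so an update may sit in a buffer before it leaves, and the scheduler determines for how long.

This creates a choice whenever a transmission ends. The agent can send the buffered update at once, or it can wait for a fresher one. If transmissions take longer than processing, sending at once also changes how stale the buffer will be at the next decision. Waiting times therefore propagate from one update to the next.

Tripathi, Ballotta, Carlone and Modiano [1] formulated the joint design of processing times and schedules for such systems. To analyze it, they replaced the waiting times by a constant. Their main theorem states that the single-agent problem obtained by pricing the channel is then solved by a threshold on the *Age of Information* (AoI). Our goal is to solve this problem with the true waiting times.

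**Related Work.** AoI was studied as a freshness metric in [2]. For sources that sample on demand, the benefit of waiting and the optimality of thresholds are established in [3], [4]. Whittle's method [5] was applied to linear AoI costs in [6] and to nondecreasing costs in [7]. Later work derives indices with buffers [8], [9] and without them [10]. Of these, the closest to ours is Sun et al. [8], which covers periodic arrivals with a linear cost. In [6]–[10] a transmission takes one slot, so it never runs past the next arrival.

Multi-slot transmissions are considered in [11], for preemption under random arrivals, and in [12], for approximate scheduling of sources with different sampling periods and sizes. Recently, [13] proposed a Lagrange index for long updates generated on demand. To our knowledge, the priced problem with periodic samples, multi-slot transmissions and general costs has not been solved before.

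We use two classical tools. One is the reduction of a deterministic average-cost problem to a minimum cost-to-time ratio cycle [14]. The other is the exchange of tails between crossing paths, familiar from the Frenkel–Kontorova model [15] and from lattice programming [16].

**Contributions.** First, we solve the decoupled problem of [1] without the constant waiting time assumption (Section III). Theorem 1 gives a list of periodic schedules that depends only on $(\tau,r)$. Unless it is optimal never to transmit, the list contains an optimum, and each entry is needed for some cost. The threshold structure of [1, Theorem 1] is recovered as a special case.

Second, Theorem 2 gives a necessary and sufficient condition on $(\tau,r)$ for thresholds to be optimal for all costs and prices. It also determines their worst-case loss up to an absolute constant.

Finally, we prove indexability and derive the Whittle index of the exact model (Section IV). Section V specializes the results. In particular, the worst-case loss of thresholds for the cost $J=A$ is exactly $6/5$.

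## II. Problem Formulation

We use the model of [1]. Time is slotted, and $N$ agents share a reliable channel. Agent $i$ has an integer *processing time* $\tau_i\ge1$, chosen from a finite set $\mathcal T_i$. At every multiple of $\tau_i$ it completes the sample acquired $\tau_i$ slots earlier, which replaces the contents of its buffer.

A transmission occupies $r_i=r_i(\tau_i)\ge1$ consecutive slots and cannot be interrupted. We set $u_i(t)=1$ if agent $i$ transmits in slot $t$, and $u_i(t)=0$ otherwise. An update whose transmission starts in slot $s$ has *waiting time* $s\bmod\tau_i$. The AoI at the base station therefore satisfies

$$
A_i(t)=\begin{cases}\tau_i+r_i+(s\bmod\tau_i),&\text{if agent } i \text{ starts an update at } s=t-r_i,\\ A_i(t-1)+1,&\text{otherwise.}\end{cases}\tag{1}
$$

The channel is free at time $0$, and $A_i(0)$ is a positive multiple of $\tau_i$. The analysis in [1] replaces $s\bmod \tau_i$ by a constant $\delta_i$. We keep (1) as it is.

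**Assumption 1.** The cost $J_i(\tau_i,A)$ is finite, nonnegative and nondecreasing in $A$.

No convexity or growth condition is imposed.

*Remark 1 (The AoI determines the waiting time).* By (1), $A_i(t)\equiv t\pmod{\tau_i}$. An update started at time $t$ has thus waited $A_i(t)\bmod\tau_i$ slots, and the exact model needs no record of past updates.

> **Problem 1 (Co-design).** Choose $\tau_i\in\mathcal T_i$ and a causal policy with $\sum_iu_i(t)\le1$ for all $t$, so as to minimize
> $$\sum_{i=1}^N\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}J_i(\tau_i,A_i(t)).$$

## III. A Lagrangian Relaxation

Following [1], [5], we replace the channel constraint by a price $C\ge0$ per busy slot. The agents can then be treated separately, and we drop the subscript $i$.

> **Problem 2 (Decoupled problem).** Given $\tau$, $r$ and $C$, find a causal, possibly randomized, policy that minimizes
> $$\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}\big(J(\tau,A(t))+Cu(t)\big)$$
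> under the dynamics (1).

### A. Solving the Decoupled Problem

The *state* of an agent that is free to transmit is $x=A-\tau\ge0$. Write $x=v(x)\tau+\phi(x)$ with $0\le\phi(x)<\tau$, and call $\phi(x)$ the *phase*. Define

$$
\begin{aligned}
g(k)&=J(\tau,\tau+r+k),& G(x)&=\sum_{k=0}^{x-1}g(k),\\
f(x)&=G(x)-G(\phi(x)),\qquad& \gamma_m&=\frac{G((m+1)\tau)-G(m\tau)}{\tau}.
\end{aligned}\tag{2}
$$

Let $g_\infty=\sup_k g(k)$ and $C_\infty=\frac1r\sum_{k\ge0}(g_\infty-g(k))$. Both may be infinite.

A *burst* $(n,M)$ from phase $\phi$ starts $n\ge1$ transmissions at times $\phi,\phi+r,\dots,\phi+(n-1)r$, and then idles until time $M\tau\ge\phi+nr$. Its waiting times are $\delta_k=(\phi+kr)\bmod\tau$. Put

$$
F(\phi;n,M)=\sum_{k=0}^{n-2}f(\delta_k+r)+f\big(\delta_{n-1}+M\tau-\phi-(n-1)r\big).\tag{3}
$$

Bursts start from phase $0$ unless stated otherwise. When such a burst is repeated, $F(0;n,M)$ is its AoI cost per period.

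Write $r=q\tau+\rho$ with $0\le\rho<\tau$. If $r>\tau$ and $\rho>0$, set

$$
\begin{gathered}
a=\lfloor\tau/\rho\rfloor,\qquad \varepsilon=(a+1)\rho-\tau,\qquad b=(a+1)q+1,\\
n_j=(j+1)(a+1)-1,\qquad M_j=(j+1)b-q .
\end{gathered}\tag{4}
$$

Let $\mathcal B$ be the union of the three families

$$
\begin{aligned}
\mathcal B_0&=\{(1,M):M\tau\ge r\},\\
\mathcal B_1&=\{(n,nq+1):2\le n\le a\},\\
\mathcal B_2&=\{(n_j,M_j):j\ge1,\ b\,\varepsilon\,j(j+1)<2q\rho\},
\end{aligned}\tag{5}
$$

where $\mathcal B_1=\mathcal B_2=\emptyset$ if $r\le\tau$ or $\rho=0$. The members of $\mathcal B_2$ are valid bursts: since $b>2q$, their idle time $M_j\tau-n_jr=\rho-(j+1)\varepsilon$ is positive.

**Theorem 1.** *Consider Problem 2 under Assumption 1.*

*(a) If $C\ge C_\infty$, never transmitting is optimal, with cost $\lambda(C)=g_\infty$. If $0\le C<C_\infty$, the optimal cost is*

$$
\lambda(C)=\min_{(n,M)\in\mathcal B}\frac{F(0;n,M)+nrC}{M\tau},\tag{6}
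$$

*and repeating a minimizing burst is optimal.*

*(b) For every $(\tau,r)$ and every $(n,M)\in\mathcal B$, there are a strictly increasing unbounded cost and a price $C>0$ for which $(n,M)$ is the only minimizer in (6). For this cost and price, every optimal eventually periodic schedule starts transmissions at rate $n/(M\tau)$.*

*Proof:* See Appendices A and B. ∎

Different members of $\mathcal B$ have different rates, so none can be dropped, and no other periodic schedule can stand in for two of them.

The families have a simple meaning. In $\mathcal B_0$, every update leaves as soon as it is processed. In $\mathcal B_1$, the waiting time grows by $\rho$ per update until the agent pauses to reset it. In $\mathcal B_2$, it wraps around $j$ times before the pause.

Formula (6) is easy to evaluate. The set $\mathcal B_1\cup\mathcal B_2$ has fewer than $\tau/\rho+\sqrt\rho$ members. The cost of $(1,M+1)$ is a weighted average of $\gamma_M$ and the cost of $(1,M)$. Hence a best member of $\mathcal B_0$ is the first one whose cost is at most $\gamma_M$.

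*Remark 2 (Constant waiting times).* Theorem 1 depends only on the sampling period, $r$ and $g$. The simplified model of [1], in which the AoI always resets to $\Delta$, is the instance with period $1$ and $g(k)=J(\tau,\Delta+k)$. Then $\mathcal B=\mathcal B_0$, and (6) is the minimum of the threshold costs in [1, Theorem 1].

### B. When Thresholds Are Optimal

A *threshold policy* starts an update whenever the agent is free and $A(t)\ge H$. We allow $H=\infty$.

**Theorem 2.** *(a) Problem 2 has an optimal threshold policy for every cost satisfying Assumption 1 and every $C\ge0$ if and only if*

$$
r\le\tau,\qquad\text{or}\qquad\rho\in\{0,\tau/2\},\qquad\text{or}\qquad\frac{\rho}{\tau}\ge\frac{2q+1}{3q+2}.\tag{7}
$$

*(b) Let $r>\tau$ and $\rho>0$. The best threshold policy always costs at most $\lceil\tau/\rho\rceil$ times the optimum. For some cost and some $C>0$, every threshold policy costs at least $\tau/(64\rho)$ times the optimum.*

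*Proof:* See Appendix C. ∎

Thus no choice of the constant $\delta_i$ makes the threshold policy of [1] optimal for (1) in general. Bursts with $n\ge2$ occupy more than half of the slots, so this failure concerns agents that receive a large share of the channel. The effect of waiting times on the index persists at arbitrarily large ages (Section V-B).

### C. Optimizing Processing Times in Problem 1

Let $\lambda_i(\tau,C)$ be the value given by Theorem 1 for agent $i$. Minimizing it over $\tau\in\mathcal T_i$ solves the decoupled co-design problem exactly. Appendix A shows that $\lambda_i$ bounds even the lower limit of the priced average cost. Since $\sum_iu_i(t)\le1$, the optimal value of Problem 1 is at least

$$
\sum_{i=1}^N\min_{\tau\in\mathcal T_i}\lambda_i(\tau,C)-C\qquad\text{for every }C\ge0.\tag{8}
$$

The dual ascent of [1, Algorithm 1] can be applied to (8), with $nr/(M\tau)$ as the channel utilization of an agent that uses the burst $(n,M)$.

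## IV. Whittle-Index Scheduling

We now construct the index in four steps.

**Step 1.** By Remark 1, each agent is an arm whose state at decision times is $x$. Idling leads to $x+1$ after one slot. Transmitting leads to $\phi(x)+r$ after $r$ slots.

**Step 2.** At price $C$, the Bellman equation of an arm is

$$
S(x)=\min\Big\{J(\tau,\tau+x)-\lambda+S(x+1),\ \ \sum_{k=0}^{r-1}\big(J(\tau,\tau+x+k)+C-\lambda\big)+S(\phi(x)+r)\Big\}.\tag{9}
$$

Its solution is governed by one function of the state and one function of the price. For $x=v\tau+\phi$, let

$$
\Lambda(x)=\frac{G((v+1)\tau)-f(x)}{\tau}=\frac1\tau\Big(\sum_{k=0}^{\phi-1}g(k)+\sum_{k=\phi}^{\tau-1}g(v\tau+k)\Big),\tag{10}
$$

$$
\Psi_\phi(C)=\min_{\substack{1\le n\le\tau\\ M\tau\ge\phi+nr}}\big\{F(\phi;n,M)+nrC-(M-1)\tau\lambda(C)\big\}.\tag{11}
$$

**Step 3.** An arm is *indexable* if the set of states in which transmitting attains the minimum in (9) shrinks as $C$ grows. For $C\ge C_\infty$ we take this set to be empty, in line with Theorem 1. It need not contain every state at $C=0$, because waiting can help even when the channel costs nothing.

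**Lemma 1 (Indexability).** *For $0\le C<C_\infty$, equation (9) has a solution with $\lambda=\lambda(C)$ for which transmitting attains the minimum exactly on*

$$
\mathcal A_C=\{x:\Psi_{\phi(x)}(C)\le\tau\Lambda(x)\}.\tag{12}
$$

*Transmitting exactly in the states of $\mathcal A_C$ is optimal. Each $\Psi_\phi$ is nondecreasing, so $\mathcal A_C$ shrinks as $C$ grows.*

*Proof:* See Appendices A and D. ∎

The difficulty is that individual terms in (11) can decrease with $C$. The proof shows that their minimum cannot.

**Step 4.** The *Whittle index* is $W(x)=\sup\{C\in[0,C_\infty):x\in\mathcal A_C\}$, with $\sup\emptyset=0$. By Lemma 1, it is the point at which the explicit, nondecreasing function $\Psi_{\phi(x)}$ passes the level $\tau\Lambda(x)$. This point often has a closed form.

**Theorem 3.** *For every state $x$,*

$$
W(x)\le\frac{\tau}{r}\sum_{m\ge0}\big(\Lambda(x)-\gamma_m\big)^+<\infty .\tag{13}
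$$

*The first inequality is an equality whenever $\Lambda(x)\ge\gamma_{m_0-1}$, where $m_0=\lceil(\phi(x)+r)/\tau\rceil$. This condition holds for all $x\ge r$ of phase $0$, for all $x$ with $\phi(x)+r\le\tau$, and, if $J$ is unbounded, for all but finitely many $x$.*

*Proof:* See Appendix E. ∎

In the remaining states, (13) supplies an interval for bisection on (12). In the setting of Remark 2, Theorem 3 gives $W(x)=(xg(x)-G(x))/r$ for $x\ge r$, which is the index of [1].

The associated policy for Problem 1 gives a free channel to an agent with the largest positive index $W_i(A_i(t)-\tau_i)$, and idles if there is none. As in [1], this multi-agent policy is a heuristic.

## V. Applications

### A. Mapping and Ride Sharing

The mapping application in [1] uses $r(\tau)=5+\lceil\tau/2\rceil$. Condition (7) fails exactly for $\tau\in\{3,6,7,8,9\}$. For all other processing times, thresholds are optimal whatever the cost. The ride-sharing application uses $r(\tau)=\tau$, for which (7) always holds.

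### B. Average Age of Information

Let $J(\tau,A)=A$, and first take $r=\tau+1$ with $\tau\ge2$ and $C=0$. For $v\ge1$,

$$
\frac{f(v\tau+\phi)}{v\tau}=\frac{5\tau+1}{2}+\phi+\frac{(v-1)\tau}{2}.\tag{14}
$$

By (15) below, the cost of a periodic schedule is the mean of (14) over its transmission states, weighted by $v$. The burst $(n,n+1)$ therefore costs

$$
\frac{5\tau+1}{2}+\frac{\tau+n(n-1)/2}{n+1},
$$

which is $5\tau/2+O(\sqrt\tau)$ for $n=\lceil\sqrt\tau\rceil$.

A finite threshold eventually either uses only states with $v\ge2$, or cycles through the states $\tau+h,\dots,2\tau$ for some $1\le h<\tau$. The phases $h,\dots,\tau-1$ have mean at least $\tau/2$, so in both cases the cost is at least $3\tau+\frac12$. For example, when $(\tau,r)=(8,9)$, the optimal burst $(3,4)$ has average AoI $23.25$, while the best threshold has $24.5$. As $\tau\to\infty$, the ratio tends to $6/5$.

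No choice of $(\tau,r,C)$ gives a larger ratio. If a burst in $\mathcal B_1\cup\mathcal B_2$ is optimal, its average AoI is at least $\tau+r+(r-1)/2\ge5\tau/2$. The burst $(1,q+1)$, which a threshold implements, exceeds the first of these bounds by $(\tau-\rho)/2$ and uses the channel less. The supremum of the ratio is therefore $6/5$.

For the same cost and any $(\tau,r)$, put $\xi=v(\tau-\phi)/\tau$. Theorem 3 gives

$$
W(v\tau+\phi)=\frac{\tau^2}{r}\big(\lfloor\xi\rfloor+1\big)\Big(\xi-\frac{\lfloor\xi\rfloor}{2}\Big)\qquad\text{if }\xi\ge m_0-1 .
$$

The case $r=1$ is the periodic-arrival setting treated in [8]. As $v\to\infty$, the ratio of this index to that of [1] tends to $(1-\phi/\tau)^2$. A waiting time that is small compared with the AoI can thus still change the index by a large factor.

## VI. Conclusion

We solved the decoupled co-design problem with its true waiting times. We identified a minimal list of bursts that contains an optimum whenever transmitting is worthwhile, determined when thresholds suffice and how much they can lose, and derived the Whittle index.

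Two questions remain open here. One is how the list changes when transmissions can fail. The other is whether the index policy admits a performance guarantee for Problem 1, where the phases of different agents interact.

## Appendix

Throughout, $K=rC$ is the price of one update and $K_\infty=rC_\infty$. We regard $\lambda$ and $\Psi_\phi$ as functions of $K$.

### A. Shortest-Path Formulation

**Walks.** A *walk* from phase $\phi_0$ is a sequence of states $x_1,\dots,x_n$, $n\ge1$, with $x_k\ge\phi_{k-1}+r$, where $\phi_k=\phi(x_k)$. It ends at $\phi_n$, and it is *closed* if $\phi_n=\phi_0$.

Consecutive start times $s_0<\dots<s_n$ correspond to the walk with $\phi_0=\phi(s_0)$ and $x_k=s_k-\tau v(s_{k-1})$. The AoI cost of the slots in $[s_{k-1}+r,s_k+r)$ is $G(x_k)-G(\phi_{k-1})$. Hence the total cost and the duration of $[s_0+r,s_n+r)$ are

$$
\sum_{k=1}^n\big(K+f(x_k)\big)+G(\phi_n)-G(\phi_0)
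\qquad\text{and}\qquad
\tau\sum_{k=1}^nv(x_k)+\phi_n-\phi_0 .\tag{15}
$$

A burst $(n,M)$ from $\phi$, followed by a start at time $M\tau$, is a walk from $\phi$ to $0$ with $\sum f(x_k)=F(\phi;n,M)$ and $\sum v(x_k)=M$. Define

$$
\lambda=\inf_{\text{closed walks}}\frac{\sum_k(K+f(x_k))}{\tau\sum_kv(x_k)},\qquad
\ell(x)=K+f(x)-\lambda\tau v(x).\tag{16}
$$

The denominator is at least $nr$, so $\lambda$ is Lipschitz in $K$. We call $\sum_k\ell(x_k)$ the *length* of a walk. Closed walks have nonnegative length. Moreover,

$$
\begin{aligned}
\ell(x+1)-\ell(x)&=g(x)-g(\phi(x))\ge0&&\text{if }\phi(x)<\tau-1,\\
\ell((m+1)\tau)-\ell(m\tau)&=\tau(\gamma_m-\lambda),
\end{aligned}\tag{17}
$$

and $\gamma_m$ is nondecreasing with limit $g_\infty$.

The one-state walks $x_1=M\tau$ with $M\to\infty$ show that $\lambda\le g_\infty$, with strict inequality if $K<K_\infty$. If $K\ge K_\infty$, then $K+f(x)\ge K+G(\tau v(x))\ge g_\infty\tau v(x)$ for all $x$, so $\lambda=g_\infty$.

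**No policy costs less than $\lambda$.** Any walk can be closed by appending one state from $[r+\tau,r+2\tau)$. Lengths of walks are therefore bounded below by a constant.

Fix a sample path whose first transmission starts at $s_0$, and a horizon $T\ge s_0+r$. List the starts up to time $T-r$. If the last one is at most $T-2r$, append a fictitious start at $T-r$. This changes no AoI before $T$ and adds at most $K$ to the cost. The last start now lies in $(T-2r,T-r]$. By (15), the cost before $T$ is at least $\lambda(T-s_0)-O(1)$.

A path without transmissions has average cost $g_\infty\ge\lambda$. So the lower limit of the average cost is at least $\lambda$ on every path, and by Fatou's lemma also in expectation. This proves Theorem 1(a) for $K\ge K_\infty$. For the rest of this subsection, let $K<K_\infty$.

**A closed walk of length zero.** Every closed walk splits into closed walks of at most $\tau$ states. Fix $\lambda'\in(\lambda,g_\infty)$. Since $K+f(x)-\lambda'\tau v(x)\to\infty$, only finitely many such walks have ratio at most $\lambda'$. The infimum in (16) is thus attained.

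Subtract the smallest phase of a minimizing walk from all its states. This preserves feasibility and every $v(x_k)$, and by (17) it does not increase the length. Hence a closed walk of length zero passes through phase $0$.

**The Bellman equation.** Let $d(\phi)$ be the least length of a walk from $\phi$ to $0$. It is attained because there are finitely many phases, closed walks have nonnegative length, and $\ell(x)\to\infty$. We have $d(0)=0$. Also, $d$ is nondecreasing, since a walk from $\phi+1$ is a walk from $\phi$. Put

$$
Q(x)=\ell(x)+d(\phi(x)),\qquad U(x)=\min_{y\ge x}Q(y).
$$

Separating the first state of a walk gives $d(\phi)=U(\phi+r)$. Therefore

$$
U(x)=\min\{U(x+1),\ \ell(x)+U(\phi(x)+r)\}.\tag{18}
$$

The substitution $S(x)=U(x)+\lambda x-\sum_{k<x}J(\tau,\tau+k)$ turns (18) into (9), term by term. Transmitting attains the minimum exactly on $\mathcal A=\{x:Q(x)=U(x)\}$.

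Let $\pi$ be the policy that transmits exactly on $\mathcal A$. Its transmission states are bounded, and after the first transmission they satisfy

$$
\ell(x_k)=d(\phi_{k-1})-d(\phi_k).\tag{19}
$$

By (15), $\pi$ has average cost $\lambda$. So $\lambda$ is the optimal cost and $\pi$ is optimal.

**The set $\mathcal A$.** Let $x=v\tau+\phi$. For fixed $v$, $Q$ is nondecreasing in the phase. Thus $x\in\mathcal A$ if and only if $Q(x)\le\ell(m\tau)$ for all $m>v$. If this holds for $m=v+1$, then $\ell(v\tau)\le\ell((v+1)\tau)$, and (17) extends it to all $m>v$. Rearranging the inequality for $m=v+1$ gives

$$
x\in\mathcal A\iff\lambda\tau+d(\phi)\le\tau\Lambda(x).\tag{20}
$$

By (10), $\Lambda$ is nondecreasing in $v$ and nonincreasing in $\phi$. Consequently,

$$
x\in\mathcal A\ \Rightarrow\ x+\tau\in\mathcal A,\qquad\qquad x\in\mathcal A,\ \phi(x)>0\ \Rightarrow\ x-1\in\mathcal A.\tag{21}
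$$

### B. Proof of Theorem 1

**Part 1: the list contains an optimum.** Let $K<K_\infty$. We must find a burst of length zero in $\mathcal B$.

If $r\le\tau$, then $\ell(x)\ge\ell(\tau v(x))\ge0$ for every $x$, because $\ell(0)=K$ and each positive multiple of $\tau$ forms a closed walk. A closed walk of length zero contains a state with $v\ge1$, and then $(1,v)$ has length zero.

Let $r>\tau$, and follow $\pi$ after a transmission at phase $0$. The agent becomes free in state $r$. If $\rho=0$ or $r\notin\mathcal A$, then (21) shows that its next transmission has phase $0$. By (19), this is a burst of length zero in $\mathcal B_0$.

It remains to treat $\rho>0$ and $r\in\mathcal A$. The states $r,\dots,r+\tau-1$ contain each phase once. By (21), those in $\mathcal A$ have the phases $0,\dots,\bar\phi$ for some $\bar\phi\ge\rho$. Let $\delta_k=k\rho\bmod\tau$, and let $n$ be the first $k\ge1$ with $\delta_k=0$ or $\delta_k>\bar\phi$. Then $\pi$ uses the states $x_k=\delta_{k-1}+r$ for $k<n$, followed by $x_n=(q+1)\tau$. This burst has length zero. If $n\le a$, it is $(n,nq+1)\in\mathcal B$.

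Assume from now on that no burst in $\mathcal B_0\cup\mathcal B_1$ has length zero. Then $n>a$, so $a\rho\le\bar\phi<\tau$ and $\varepsilon<\rho$. Let $j^*\ge1$ be the largest $j$ with $j\varepsilon<\rho$, and write $\psi(y)=f(q\tau+y)$.

For $0\le j\le j^*$, consider the $n_j-1$ states $\delta_{k-1}+r$ with $1\le k<n_j$, together with the state $(q+1)\tau$. They need not form a walk. Using $(a+1)\rho=\tau+\varepsilon$, we find that their values of $v$ sum to $M_j$, and that their values of $f$ sum to

$$
\Phi_j=\sum_{l=1}^{a-1}\sum_{i=0}^{j}\psi(l\rho+i\varepsilon)+\sum_{i=0}^{j-1}\psi(a\rho+i\varepsilon)+\sum_{i=0}^{j}\psi(\tau+i\varepsilon).\tag{22}
$$

Their total length is $L_j=\Phi_j+n_jK-\lambda\tau M_j$. We have $L_0>0$, since $(n_0,M_0)=(a,aq+1)\in\mathcal B_0\cup\mathcal B_1$.

We claim that $L_j\le0$ for some $1\le j\le j^*$. For such $j$ and $n_{j-1}<k<n_j$, the phase $\delta_k$ equals $j\varepsilon+l\rho$ with $0\le l<a$. It lies in $(0,a\rho)$, so $k\ne n$. This leaves two cases.

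- If $n=n_j$ for some $j\le j^*$, then $L_j=0$.
- If $n>n_{j^*}$, take $j=j^*$. The state $x_{n_j}=(q+1)\tau+(j+1)\varepsilon-\rho$ has $v=q+1$, so $Q(x_{n_j})\ge\ell((q+1)\tau)$. By (19), $0=\sum_{k<n_j}\ell(x_k)+Q(x_{n_j})\ge L_j$.

Choose the least $j$ with $L_j\le0$. From (4),

$$
M_{j-1}n_j-M_jn_{j-1}=b-(a+1)q=1.\tag{23}
$$

With $E=M_j\Phi_{j-1}-M_{j-1}\Phi_j$, this gives $E-K=M_jL_{j-1}-M_{j-1}L_j>0$. In particular, $E>0$. Part 2 shows that this forces $b\varepsilon j(j+1)<2q\rho$. Then $(n_j,M_j)\in\mathcal B_2$ is a valid burst of length $L_j\le0$, and hence of length zero.

**Part 2: the bound on $j$.** Suppose that $1\le j\le j^*$ and $b\varepsilon j(j+1)\ge2q\rho$. We prove that $E\le0$.

Put $\theta=a\rho+(j-1)\varepsilon$. Then $j\varepsilon<\theta<\tau$ and $\tau+j\varepsilon-\theta=\rho$. Let

$$
D=\Phi_j-\Phi_{j-1}=\sum_{l=1}^{a-1}\psi(l\rho+j\varepsilon)+\psi(\theta)+\psi(\tau+j\varepsilon),
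$$

$$
R=\sum_{i=0}^{j-1}\big(\psi(\tau+j\varepsilon)-\psi(\tau+i\varepsilon)\big).
$$

By (17), $\psi$ is nondecreasing on $[0,\tau)$ and on $[\tau,2\tau)$. Hence $R\ge0$, and

$$
\Phi_{j-1}-jD\le-\psi(\theta)-R,\qquad D\le a\psi(\theta)+\psi(\tau+j\varepsilon).
$$

Since $M_j-M_{j-1}=b$, $M_{j-1}=jb-q$ and $b-aq=q+1$, we obtain

$$
E=b(\Phi_{j-1}-jD)+qD\le P-bR,\qquad\text{where } P=q\psi(\tau+j\varepsilon)-(q+1)\psi(\theta).
$$

The quantity $P-bR$ is linear in $g$ and involves finitely many of its values. On a finite range, $g$ is a nonnegative combination of the steps $g(k)=\mathbf 1\{k\ge z\}$, $z\ge0$. It suffices to show that $P-bR\le0$ for each step.

For a step, $\psi(\tau+j\varepsilon)$ counts the integers $k\ge z$ in $[j\varepsilon,(q+1)\tau+j\varepsilon)$, and $\psi(\theta)$ counts those in $[\theta,q\tau+\theta)$. As a function of $z$, $P$ is therefore zero up to $j\varepsilon$ and decreases up to $\theta$. It then increases to $q\rho$ at $z=q\tau+\theta$, after which it equals $q((q+1)\tau+j\varepsilon-z)^+$. There are three cases.

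- If $z\le\theta$, then $P\le0\le bR$.
- If $\theta<z\le(q+1)\tau$, then $R=\varepsilon j(j+1)/2$, so $P\le q\rho\le bR$.
- If $z>(q+1)\tau$, the term $i=0$ of $R$ equals $P/q$, so $P\le qR\le bR$.

Thus $E\le0$, which completes the proof of (a).

**Part 3: every member is needed.** For $(1,M)\in\mathcal B_0$, take $J=A$, choose $y\in(\gamma_{M-1},\gamma_M)$, and set $K=yM\tau-G(M\tau)>0$. As in (17), $K+f(x)-y\tau v(x)\ge0$, with equality only at $x=M\tau$. So $(1,M)$ is the only minimizer in (6).

For the other members we use a step $g(k)=\mathbf 1\{k\ge q\tau+\theta\}$, so that $f(x)=(x-q\tau-\theta)^+$. Given a number $w<\tau$, the *excess* of a burst $(n',M')$ is $F(0;n',M')+n'K-wM'$. We choose $\theta$, $w$ and $K>0$ so that all excesses in $\mathcal B$ are nonnegative, and the target has the highest rate among the bursts of zero excess.

*Target $(n,nq+1)\in\mathcal B_1$.* Take $\theta=(n-1)\rho$, $w=\tau-\theta$ and $K=qw$. A state $x\ge r$ contributes $K+f(x)-wv(x)\ge0$ to the excess. Equality holds exactly when $x\le q\tau+\theta$ or $x=(q+1)\tau$. The members of $\mathcal B$ with zero excess are thus $(m,mq+1)$ for $m\le n$, and their rate increases with $m$.

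*Target $(n_j,M_j)\in\mathcal B_2$.* Take

$$
\theta=a\rho+(j-1)\varepsilon,\qquad\mu=\frac{\varepsilon j(j+1)}2,\qquad w=\rho-(a+1)\mu,\qquad K=qw-\mu=q\rho-b\mu>0 .
$$

By (22), $\Phi_i\ge(i+1)(\rho-j\varepsilon)+\varepsilon i(i+1)/2$, with equality for $i\le j$. The excess of $(n_i,M_i)\in\mathcal B$, $i\ge0$, is therefore

$$
\Phi_i-(i+1)\rho+\mu\ \ge\ \frac{\varepsilon}{2}(i-j)(i-j+1)\ \ge\ 0 .
$$

It vanishes exactly for $i\in\{j-1,j\}$. For $m<a$, the excess of $(m,mq+1)$ exceeds that of $(n_0,M_0)$ by $(a-m)\mu>0$. In $\mathcal B_0$, each increase of $M$ beyond $q+1$ adds $\tau-w>0$. By (23), the target has a higher rate than $(n_{j-1},M_{j-1})$.

For both targets, the minimum in (6) is $w/\tau<1$, while the cost of $(1,M)$ tends to $1$. Lowering $K$ slightly thus makes the target the only minimizer, by a positive margin. Now add $\eta A$ to $J$, with $\eta>0$ small. The cost becomes strictly increasing and unbounded. The margin stays positive, since the cost of the target rises by $O(\eta)$ and no other cost falls.

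For all three families, the target remains optimal on an open interval around $K$. On that interval, $\lambda$ has slope $n/(M\tau)$. The cost of an eventually periodic schedule is affine in $K$, has its transmission rate as slope, and is never below $\lambda$. If it equals $\lambda$ at $K$, the slopes agree. This proves (b).

Finally, the fractions $n/M$ with $(n,M)\in\mathcal B$ are in lowest terms, by (5) and (23). Their rates are therefore distinct. ∎

### C. Proof of Theorem 2

**Part (a).** The system starts at phase $0$, so the threshold $H=(M+1)\tau$ implements the burst $(1,M)$. Thresholds are thus optimal if $\mathcal B=\mathcal B_0$. This is the case when $r\le\tau$ or $\rho=0$.

Let $r>\tau$. If $\rho=\tau/2$, the only other member of $\mathcal B$ is $(2,2q+1)$. It has no idle time and is implemented by $H=0$. If $\rho>\tau/2$, then $a=1$, $b=2q+1$, $\varepsilon=2\rho-\tau$ and $\mathcal B_1=\emptyset$. In this case $\mathcal B_2$ is empty exactly when $b\varepsilon\ge q\rho$, that is, when $(3q+2)\rho\ge(2q+1)\tau$. Since $(2q+1)/(3q+2)>1/2$, condition (7) is sufficient.

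If (7) fails, $\mathcal B$ contains a burst $(n,M)$ with $n\ge2$ and $nr<M\tau$. It is $(2,2q+1)$ if $\rho<\tau/2$, and $(3,3q+2)$ otherwise. Take the cost and price given for it by Theorem 1(b), and suppose that a threshold $H$ is optimal.

The cost is unbounded, so $H$ is finite. The policy eventually repeats a closed walk of length zero, with rate $n/(M\tau)<1/r$. It must therefore idle, so some state of this walk satisfies $x_k=H-\tau>\phi_{k-1}+r$.

If $\phi(x_k)>0$, lowering $x_k$ by one gives another closed walk. Its length is negative by (17), because $g$ is strictly increasing and $v(x_k)\ge1$. This is impossible. If $\phi(x_k)=0$, the policy repeats a burst of $\mathcal B_0$, which has the wrong rate. Hence no threshold is optimal.

**Part (b), upper bound.** We may assume that some $(n,M)\in\mathcal B_1\cup\mathcal B_2$ is optimal. Exactly $M-nq$ of its states have $v=q+1$, and each of them has $f\ge G((q+1)\tau)$. By (4) and (5), $n/(M-nq)\le\lceil\tau/\rho\rceil$ and $M\le n(q+1)$. Therefore

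$$
\lambda\ge\frac{(M-nq)\,G((q+1)\tau)+nK}{n(q+1)\tau}\ge\frac{1}{\lceil\tau/\rho\rceil}\cdot\frac{G((q+1)\tau)+K}{(q+1)\tau}.
$$

The last fraction is the cost of the threshold that implements $(1,q+1)$.

**Part (b), lower bound.** The claim is trivial for $\rho>\tau/2$. Otherwise, let $\theta=\lfloor\tau/2\rfloor$, $g(k)=\mathbf 1\{k\ge q\tau+\theta\}$ and $n=\lfloor\theta/\rho\rfloor+1$. Then $\tau/(2\rho)<n\le a$, and $F(0;n,nq+1)=\tau-\theta$. For all small $C>0$, this gives $\lambda<2\rho/(q\tau)$.

We show that every threshold has average AoI cost at least $1/(16(q+1))$. This is clear for $H=\infty$. For finite $H$, put $h=H-(q+1)\tau$ and $y_k=x_k-q\tau$. Then $y_k=\max\{\phi_{k-1}+\rho,\,h\}$ and $f(x_k)=(y_k-\theta)^+$.

If $h\ge\tau$, every $x_k$ has $v\ge q+1$, and

$$
\frac{f(x_k)}{v\tau}\ge\frac{G(v\tau)}{v\tau}\ge\frac{G((q+1)\tau)}{(q+1)\tau}\ge\frac1{2(q+1)} .
$$

If $h<\tau$, cut the sequence $(y_k)$ after each term that is at least $\tau$. Each piece is an arithmetic progression of positive numbers, with difference $\rho$ and last term at least $\tau$. At least a quarter of its terms are at least $3\tau/4$, so $f$ has mean at least $\tau/16$ on it. Since $v(x_k)\le q+1$, the claim follows from (15).

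The ratio of the two costs is at least $q\tau/(32(q+1)\rho)\ge\tau/(64\rho)$. ∎

### D. Proof of Lemma 1

**The formula for $\Psi_\phi$.** Among the shortest walks from $\phi$ to $0$, choose one with the least $\sum_kx_k$. The phases $\phi_0,\dots,\phi_{n-1}$ are distinct, and $\phi_1,\dots,\phi_{n-1}$ are nonzero, since otherwise a closed part could be deleted. In particular, $n\le\tau$.

If $x_k>\phi_{k-1}+r$ for some $k<n$, then $x_k$ could be lowered by one without increasing the length. The walk is therefore a burst from $\phi$, and

$$
\Psi_\phi=\lambda\tau+d(\phi).\tag{24}
$$

Together with (20), this proves (12). Appendix A established the Bellman equation and the optimality of the policy, so only monotonicity remains.

**An exchange of tails.** Fix $K<K_\infty$ and an optimal burst $(n^*,M^*)\in\mathcal B$. We claim that some shortest walk from $\phi$ to $0$, with $\hat n$ states and $\sum_kv(x_k)=\hat M$, satisfies

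$$
(\hat M-1)\,n^*\le\hat n\,M^*.\tag{25}
$$

Take a shortest burst $(n,M)$ from $\phi$, with start times $t_k=\phi+kr$ for $k<n$ and $t_n=M\tau$. Let $t'_0=\tau,t'_1,\dots$ be the start times obtained by repeating $(n^*,M^*)$ from time $\tau$. They satisfy

$$
\tau+kr\le t'_k\le\tau+kM^*\tau/n^*,
$$

with equality on the right when $n^*$ divides $k$. If $t_n\le t'_n$, the burst itself satisfies (25).

Otherwise, $t_{n-1}<t'_{n-1}$ and $t'_n<t_n$. Choose a multiple $p\ge n$ of $n^*$. The walk with start times $t'_0,\dots,t'_p$ has length zero. Exchanging tails gives two feasible sequences of start times,

$$
(t_0,\dots,t_{n-1},t'_n,\dots,t'_p)\qquad\text{and}\qquad(t'_0,\dots,t'_{n-1},t_n).
$$

The step from a start at $s$ to a start at $t$ has length

$$
K+G\big(t-\tau v(s)\big)-G(\phi(t))-\lambda\tau\big(v(t)-v(s)\big).
$$

Only the first $G$ term couples $s$ and $t$. Put $\sigma=\tau v(t_{n-1})$ and $\sigma'=\tau v(t'_{n-1})$, so that $\sigma\le\sigma'$. Since $G$ is convex,

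$$
G(t'_n-\sigma)+G(t_n-\sigma')\le G(t_n-\sigma)+G(t'_n-\sigma').
$$

The two new walks thus have total length at most $d(\phi)$. The second is closed, so the first is a shortest walk from $\phi$ to $0$. It has $\hat n=p$ and $\hat M=1+pM^*/n^*$, which proves (25).

**Monotonicity.** On a compact subinterval of $[0,K_\infty)$, only finitely many bursts attain the minimum in (6), because $G(M\tau)/(M\tau)\to g_\infty>\lambda$. The subinterval therefore splits into finitely many closed intervals, each with one optimal burst $(n^*,M^*)$.

Let $K'<K$ lie in one such interval, so that $\lambda(K)-\lambda(K')=(K-K')n^*/(M^*\tau)$. Take a walk that is shortest at $K$ and satisfies (25), and evaluate its length at $K'$. By (24),

$$
\Psi_\phi(K')\le\Psi_\phi(K)-(K-K')\Big(\hat n-\frac{(\hat M-1)n^*}{M^*}\Big)\le\Psi_\phi(K).\qquad∎
$$

### E. Proof of Theorem 3

Write $\Lambda=\Lambda(x)$ and $\phi=\phi(x)$. By (10), $\gamma_0\le\Lambda\le\gamma_{v(x)}$. Hence

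$$
\kappa=\tau\sum_{m\ge0}(\Lambda-\gamma_m)^+=\max_{M\ge0}\big\{\Lambda M\tau-G(M\tau)\big\}
$$

is finite, and $\kappa\le K_\infty$. Every state $y$ satisfies $\kappa+f(y)\ge\kappa+G(\tau v(y))\ge\Lambda\tau v(y)$. By (16), $\lambda(\kappa)\ge\Lambda$.

The function $\lambda$ is strictly increasing on $[0,K_\infty)$, since the minimum in (6) is attained. For $\kappa<K<K_\infty$, (24) and $d\ge0$ therefore give $\Psi_\phi(K)\ge\tau\lambda(K)>\tau\Lambda$. This proves $rW(x)\le\kappa$, which is (13).

Now suppose that $\Lambda\ge\gamma_{m_0-1}$. The maximum defining $\kappa$ is then attained at some $M\ge m_0$, so $(1,M)$ is a burst from $\phi$. For $0\le K\le K'<\kappa$, Lemma 1 and (11) give

$$
\Psi_\phi(K)\le\Psi_\phi(K')\le G(M\tau)+K'-(M-1)\tau\lambda(K').
$$

As $K'\uparrow\kappa$, the right side tends to $\Lambda M\tau-(M-1)\tau\lambda(\kappa)\le\tau\Lambda$. Thus $x\in\mathcal A_C$ whenever $0\le rC<\kappa$, and $rW(x)=\kappa$.

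It remains to check the three listed cases. If $x\ge r$ has phase $0$, then $\Lambda=\gamma_{v(x)}$ and $v(x)\ge m_0$. If $\phi+r\le\tau$, then $m_0=1$ and $\Lambda\ge\gamma_0$. If $J$ is unbounded, then $\Lambda(x)\ge g(x)/\tau\to\infty$, while $m_0\le\lceil r/\tau\rceil+1$. ∎
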